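# Rescaled graph approximations to geodesics on embedded manifolds

Claude

*Autonomous unpublished manuscript*

## 0 Introduction

In [1] Bernstein, de Silva, Langford and Tenenbaum justify the central step of the Isomap algorithm. Data points lie on a submanifold $M^d\subset\mathbb R^n$, nearby points are joined by straight edges, and the resulting graph distance $d_G$ stands in for the geodesic distance $d_M$. Their main theorems say that $d_G/d_M$ is close to 1 when the sample is dense enough.

For $N$ random points their estimates lead to an error of order $(\log N/N)^{2/(3d)}$; see also [2]. The exponent was raised to $1/d$ in [3] for manifolds isometric to convex domains, and by Taupin [4] for all sets of positive reach. This is the best published rate for $d_G$ that we know. For sets of positive reach, [4] also gives a minimax lower bound of order $N^{-2/(2d-1)}$ on the relative error.

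In this paper we reach the exponent $8/(7d-3)$, which exceeds $2/(2d-1)$, on smooth closed submanifolds of every dimension $d\ge2$. We change neither the graph nor its edge lengths. We use the $K$-rule of [1], which joins each point to its $K$ nearest neighbours, and we put

$$\epsilon=(K/N)^{1/d},\qquad \sigma=K^{-2/(d-1)}.$$

Edges have length about $\epsilon$. They are chords rather than arcs, which shortens a path by a fraction up to about $\epsilon^2$. Paths also zigzag, which lengthens them by a fraction of about $\sigma$. If both effects are counted as errors, the best choice of $K$ gives $N^{-2/(2d-1)}$. We show that the zigzag is, to high accuracy, multiplication by one constant, which depends on neither the manifold nor the sampling density. Isomap only seeks a configuration up to scale, so such a factor does no harm.

**Rescaled Convergence Theorem.** *There are constants $\mu_K=1+K^{-2/(d-1)+o(1)}$, depending only on $K$ and $d$, such that for $K=\lceil N^{(3d-3)/(7d-3)}\rceil$, with high probability,*

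$$\left|\frac{\text{graph distance}}{\mu_K}-\text{geodesic distance}\right|\le(\log N)^C N^{-8/(7d-3)}$$

*for all pairs of data points.*

This is a case of an estimate that holds from a constant $K_0(d)$ up to $K=N^{1-\nu}$, for any fixed $\nu>0$. It gives a polynomial rate even when $K$ stays fixed, whereas Main Theorem C of [1] takes $K$ proportional to $N$.

The error above is additive; the dependence on the distance between the points is given in Main Theorem B. Our claim concerns graph distances only. Estimators that first reconstruct the manifold converge faster [5, 6].

Constants like $\mu_K$ are familiar from first-passage percolation. The closest result on manifolds is that of Dubin, Gorski and Michelen [7]. They prove convergence, without a rate, of rescaled hop counts in fixed-radius graphs on uniform samples, down to bounded degree. In flat space, Bungert, Calder and Roith [8] obtain a limiting constant and concentration for Euclidean lengths in fixed-radius graphs. Aldous [9] proves a shape theorem for planar route lengths, and Bagchi and Bansal [10] bound the distortion of nearest-neighbour graphs with fixed $K$. Non-uniform densities are treated for power-weighted paths in [11]. What we need beyond these works is an error polynomially smaller than $\mu_K-1$, uniformly in $K$, in the presence of curvature and a varying density.

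Section 1 fixes the set-up and defines an auxiliary metric, and Section 2 compares that metric with $d_G$. Section 3 treats flat space and ends with Main Theorem A, which constructs $\mu_K$. Section 4 builds coordinates along a geodesic. Section 5 uses them to carry the flat result to $M$, giving Main Theorems B and C. Section 6 discusses consequences and limitations. A percolation argument is left to the Appendix.

## 1 Random samples and routes

Let $M\subset\mathbb R^n$ be a compact connected smooth submanifold without boundary, of dimension $d\ge2$. Let $\rho$ be a smooth positive probability density on $M$. By Lemma 3 of [1] and compactness,

$$\|p-q\|\le d_M(p,q)\le\big(1+O(\|p-q\|^2)\big)\|p-q\|.\tag{1}$$

The $K$-rule joins data points $x,y$ when the open Euclidean ball centred at one of them, with radius $\|x-y\|$, contains at most $K$ data points. The edge has length $\|x-y\|$, and $d_G$ is the shortest-path distance in the resulting graph $G$. Throughout, $K\ge K_0$, a large constant depending only on $d$.

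We work in a space $Y$, in one of two settings.

* **Curved.** Here $Y=M$, the data form a Poisson process $X$ with density function $N\rho$, and $\ell=\log N$. We assume $K\le N^{1-\nu}$ for a fixed $\nu>0$.
* **Flat.** Here $Y=\mathbb R^d$, the data form a Poisson process of constant density $K/\epsilon^d$, and $\ell$ is any number with $\ell\ge\log K$. The *window* is the ball of radius $\epsilon e^{2\ell}$ about the origin.

In both settings $e^{-2\ell}\le\sigma\le1$.

**Convention.** We write $F\lesssim F'$ if $F\le\ell^CF'$ for all large $\ell$, with $C$ depending only on $d$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(e^{-A\ell})$ for every $A$. We may intersect $e^{O(\ell)}$ such events. Other constants and thresholds may depend on $M,\rho,\nu$, but never on $K$ or on the points considered. In the flat setting they depend only on $d$, and enlarging $K_0$ makes every permitted $\ell$ large.

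We use the Chernoff bounds in the following form. If $Z$ is Poisson, or a sum of independent indicators, with mean $m$, then

$$Pr(Z\le m/2)\le e^{-m/8},\qquad Pr(Z\ge2m+h)\le e^{-h}.$$

The distance $d_G$ may be infinite and is defined only at data points. We therefore allow extra steps at a price, a device used for lattice percolation in [12]. Set

$$R=\ell^4\epsilon,\qquad\beta=\ell^{C_0}\sigma,\qquad B=7\beta R,$$

where $C_0=C_0(d)\ge5$ is fixed in the next section. Note that $B\lesssim\sigma\epsilon$.

**Definition.** A *route* is a finite sequence of points of $Y$ whose steps have Euclidean length at most $R$. A step that is not an edge of $G$ is a *jump*. The *length* of a route is the sum of the Euclidean lengths of its steps. Its *cost* is its length plus $B$ times the number of jumps. Let $T(p,q)$ be the least cost of a route from $p$ to $q$.

The minimum is attained by compactness, since routes of bounded cost have boundedly many jumps and can reach only finitely many data points. Put $\lambda=0$ in the flat setting. In the curved setting, let $\lambda=O(R^2)$ be the relative error in (1) for $\|p-q\|\le R$.

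**Proposition 1.** *The function $T$ is a metric on $Y$, and*

$$T(p,q)\le d_Y(p,q)+B\lceil d_Y(p,q)/R\rceil.$$

*Every route from $p$ to $q$ has length at least $d_Y(p,q)/(1+\lambda)$.*

**Proof.** Routes can be reversed and concatenated. The upper bound comes from subdividing a minimising geodesic. The lower bound comes from applying (1) to each step. □

## 2 The connection condition

Call a component of $G$ *large* if its Euclidean diameter exceeds $R$, and call its vertices *main*. A route from $p$ to $q$ is *clean* if its steps have length at most $\ell^3\epsilon$ and it has no jumps, with two exceptions. The first step may be a jump if $p$ is not a main vertex, and the last may be a jump if $q$ is not.

**Connection Lemma.** *For suitable $K_0$ and $C_0$, the following hold w.o.p., within the window if the setting is flat.*

1. *Every edge has length at most $\ell\epsilon$.*
2. *A ball of radius $\epsilon$ contains at most $\ell^4$ vertices of any shortest path of $G$.*
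3. *Any $p,q\in Y$ are joined by a clean route of length at most $d_Y(p,q)+\beta(d_Y(p,q)+\epsilon)$.*

*If $K\ge\ell^3$, any two data points are moreover connected in $G$.*

We call these conclusions the "connection condition". For large $K$ the proof looks for data in thin cylinders, as is done for hop counts in [13].

**Proof.** Statements about all balls or all pairs below follow from union bounds over nets of size $e^{O(\ell)}$. In the flat setting the nets cover ten times the window.

An edge longer than $\ell\epsilon$ would force, near either of its ends, a ball in $Y$ of radius $\ell\epsilon/4$ with at most $K$ data points. Such balls have expected count at least $cK\ell^2$. This proves 1.

If $K<\ell^3$, then w.o.p. no ball of radius $\epsilon$ contains more than $\ell^4$ data points, which gives 2. For these $K$, part 3 is proved in the Appendix.

Now let $K\ge\ell^3$. Choose $\delta=c\epsilon$ so that balls of radius $2\delta$ have expected count at most $K/4$. Then w.o.p. any two data points within distance $\delta$ are adjacent. Almost surely no three data points are collinear, so a shortest path has at most two vertices in a set of diameter $\delta$. This gives 2.

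Put $h=\epsilon(\ell^2/K)^{2/(d-1)}$, so that $h=o(\epsilon)$. We claim that w.o.p., whenever $d_Y(p,p')=\delta$, some data point $z$ satisfies

$$d_Y(p,z),\ d_Y(z,p')\le2\delta/3,\qquad d_Y(p,z)+d_Y(z,p')\le\delta+h.\tag{2}$$

In Fermi coordinates $(\tau,u)$ along the geodesic $pp'$, the metric is $I+O(\|u\|^2)$. Consider the cylinder $|\tau-\delta/2|\le\delta/20$, $\|u\|\le c\sqrt{h\delta}$. For small $c$, its points satisfy (2) with the better bounds $3\delta/5$ and $\delta+h/2$. Its expected count is at least $c'K(h/\epsilon)^{(d-1)/2}=c'\ell^2$, so it is occupied w.o.p. An $h/4$-net of the pairs $(p,p')$ proves the claim.

To travel from $p$ to $q$ when $d_Y(p,q)>\delta$, take $p'$ on a minimising geodesic to $q$ and move to $z$. Then

$$d_Y(z,q)\le d_Y(p,q)-\delta/3,\qquad d_Y(p,z)+d_Y(z,q)\le d_Y(p,q)+h.$$

Repeat until $q$ is within distance $\delta$, and then step to $q$. All steps between data points are edges. The length is at most $(1+3h/\delta)d_Y(p,q)$, and $3h/\delta=O(\ell^4\sigma)\le\beta$. □

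**Lemma 2.** *Assume the connection condition. In the flat setting, let $p,q$ lie within $\epsilon e^\ell$ of the origin. There is a clean route from $p$ to $q$ of length at most $(1+\lambda)T(p,q)$, with at most $\ell^4+2$ vertices in any ball of radius $\epsilon$. If $p,q$ are main vertices, then*

$$T(p,q)\le d_G(p,q)\le(1+\lambda)T(p,q).$$

**Proof.** By Proposition 1, the routes considered here are too short to leave the window. Cut an optimal route at each main vertex. A piece without jumps is already clean.

Consider a piece with $j\ge1$ jumps. An edge of a large component forms a piece by itself, so the edges of our piece form at most $j+1$ runs, each inside a component of diameter at most $R$. Its ends are thus at $d_Y$-distance at most $6jR$. By Proposition 1 this distance is also at most $1+\lambda$ times its length. Part 3 of the connection condition replaces the piece by a clean route of length at most

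$$(1+\lambda)(\text{length})+\beta(6jR+\epsilon)\le(1+\lambda)(\text{length})+jB.$$

The new pieces meet at main vertices, so together they form a clean route. Replace its jump-free part by a shortest path of $G$, and apply part 2.

A clean route between main vertices is a path of $G$. Conversely, a shortest path of $G$ is a route without jumps, by part 1. □

## 3 The stretch constant of flat space

In this section the setting is flat, and in the proofs we rescale so that $\epsilon=1$. We follow the scheme of Howard and Newman [14], in which concentration and isotropy together control the mean. Our concern is to keep the factor $\sigma$ in every error term.

By Euclidean invariance, the mean of $T(p,q)$ is a function $m(L)$ of $L=\|p-q\|$.

**Lemma 3.** *There is $C=C(d)$ such that, with $V(L)=\ell^C\sigma\sqrt{1+L}$,*

$$Pr\big(|T(p,q)-m(L)|>tV(L)\big)\le4e^{-t^2}\qquad\text{for all }L\ge0,\ t\ge1.$$

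**Proof.** Tile $\mathbb R^d$ by cubes of side $R$. Then $T=T(p,q)$ is a function of the independent configurations $\omega_i$ in finitely many cubes. Given $\omega$, take an optimal route, and let $I(\omega)$ be the set of cubes within distance $R$ of its vertices. These cubes determine which of its steps are edges. By Proposition 1, $|I(\omega)|\le I_0$ for a deterministic $I_0\lesssim1+L$.

Suppose $\omega'$ differs from $\omega$ in $k$ cubes of $I(\omega)$. For each of these cubes in turn, find the first and last vertices of the current route within $2R$ of the cube, if there are any. Replace the part between them by a straight segment, cut into $O(1)$ steps. This does not increase the length, and every original step that remains has the same status in $\omega'$ as in $\omega$. Hence

$$T(\omega')\le T(\omega)+C'Bk.$$

Talagrand's inequality [15, Theorem 4.1.1] states that on a product probability space

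$$Pr(A)\,Pr\big(d_c(\omega,A)\ge t\big)\le e^{-t^2/4},\qquad d_c(\omega,A)=\sup_{a\ge0,\ \|a\|_2=1}\ \inf_{\omega'\in A}\sum_{i:\,\omega_i\ne\omega_i'}a_i.$$

Take $A=\{T\ge h\}$, and take $a$ proportional to the indicator of $I(\omega)$. For all $h$ this gives

$$Pr(T\ge h)\,Pr\big(T\le h-tC'B\sqrt{I_0}\big)\le e^{-t^2/4}.$$

So $T$ has Gaussian tails about its median on the scale $B\sqrt{I_0}\lesssim\sigma\sqrt{1+L}$. The mean differs from the median by at most a constant times this scale. □

**Lemma 4.** *The limit $\mu(\ell)=\lim_{L\to\infty}m(L)/L$ exists and lies in $[1,1+7\beta]$. For $L\le2e^\ell$,*

$$0\le m(L)-\mu(\ell)L\lesssim\sigma\sqrt{1+L}.$$

**Proof.** The function $m$ is subadditive and locally bounded. So the limit exists and equals $\inf m(L)/L$. Proposition 1 gives its range and settles the case $L\le1$.

Let $L\ge1$ and $q=2Le_1$, and regard an optimal route from $0$ to $q$ as a polygonal curve. Let $z$ be its first point at distance $L$ from $0$, and $z'$ its last point at distance $L$ from $q$. Then $z$ comes no later than $z'$. Inserting them as vertices creates at most four jumps, so

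$$T(0,q)\ge T(0,z)+T(z',q)-4B.$$

Move $z,z'$ to the nearest points of fixed $\sigma$-nets of their spheres. This changes the right side by at most $4B$. The nets have $O((Le^{2\ell})^d)$ points. With positive probability, therefore, the estimate of Lemma 3 with $t=\ell+\log L$ holds for $T(0,q)$ and for all the net points at once. We may assume $V(L)\ge B$, and we obtain

$$m(2L)\ge2m(L)-O\big((\ell+\log L)V(L)\big).$$

Divide by $2L$ and sum over $L,2L,4L,\dots$ to get the upper bound. □

The constant $\mu(\ell)$ still depends on the auxiliary parameter $\ell$. We now remove this dependence.

**Main Theorem A.** *For $K\ge K_0$ there is a constant $\mu_K$, depending only on $K$ and $d$, such that*

$$\sigma(\log K)^{-C}\le\mu_K-1\le\sigma(\log K)^C,\qquad C=C(d),$$

*and such that in the flat setting, w.o.p.,*

$$\big|T(p,q)-\mu_K\|p-q\|\big|\lesssim\sigma\sqrt{\epsilon(\epsilon+\|p-q\|)}\tag{3}$$

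*for all $p,q$ within $\epsilon e^\ell$ of the origin. For main vertices the same holds with $d_G$ in place of $T$.*

**Proof.** Apply Lemma 3 with $t=\ell$, and Lemma 4, to all pairs in a $\sigma$-net of the ball. Moving a point by $\sigma$ changes $T$ by at most $\sigma+B$. This proves (3) with $\mu(\ell)$ in place of $\mu_K$.

Let $\ell\le\ell'\le\ell+1$ and $L=e^\ell/2$. With probability at least $1/2$, this estimate and the connection condition hold for both parameters. Take a clean route for $\ell'$ from $0$ to $Le_1$. It supplies vertices $x,y$ within $(\ell+1)^3$ of these two points, which are main for both parameters. By Lemma 2, both versions of $T(x,y)$ equal $d_G(x,y)$. Consequently

$$|\mu(\ell)-\mu(\ell')|\lesssim\sigma e^{-\ell/2}.$$

Thus $\mu_K=\lim_{\ell\to\infty}\mu(\ell)$ exists, and $|\mu_K-\mu(\ell)|\lesssim\sigma e^{-\ell/2}$. Since $\|p-q\|\le2e^\ell$, this proves (3). The statement about $d_G$ follows from Lemma 2.

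To estimate $\mu_K$, take $\ell=2\log K$, so that $\sigma\ge e^{-\ell}$. The upper bound follows from $\mu(\ell)\le1+7\beta$.

For the lower bound, define the *waste* of a step $z=(z_1,z_\perp)$ to be $\|z\|-z_1$. If $\|z\|\le\ell$, the waste is at least $\|z_\perp\|^2/(2\ell)$. Put $k=\lfloor L/(2\ell)\rfloor$ and $a=\sigma\ell^{-4}$. Consider sequences of $k+1$ distinct data points that start within $R$ of the origin, have steps of length at most $\ell$, and have total waste at most $ka$. By the Mecke formula, their expected number is at most

$$O(KR^d)\,e^k\Big(K\int_{\|z\|\le\ell}e^{-\|z_\perp\|^2/(2\ell a)}\,dz\Big)^k\le O(KR^d)\big(2eK\ell(2\pi\ell a)^{(d-1)/2}\big)^k.$$

The last bracket is $O(\ell^{-1/2})$, so the expectation is below $1/4$ when $K_0$ is large.

A shortest path from $x$ to $y$ has at least $k$ steps. So with positive probability both (3) and $d_G(x,y)\ge y_1-x_1+ka$ hold. Also $\|x-y\|-(y_1-x_1)\lesssim1/L\lesssim\sigma$. Comparing with (3) gives

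$$\mu_K-1\ge c\sigma\ell^{-5}-\ell^C\sigma e^{-\ell/2}\ge\sigma\ell^{-6}.\qquad\square$$

## 4 Coordinates along a geodesic

The $K$-rule is unchanged by similarities. We therefore look for coordinates that are nearly conformal and make the density nearly constant. Write points of $\mathbb R^d$ as $z=(\tau,u)\in\mathbb R\times\mathbb R^{d-1}$.

**Chart Lemma.** *There is $c_0>0$ such that every unit-speed geodesic $\gamma$ of $M$ has a chart $\Phi:\{\|z\|\le c_0\}\to M$ and a positive function $w(\tau)$ with the following properties.*

1. *$\Phi(\tau,0)=\gamma(\int_0^\tau w)$, and $w$, $1/w$, $w'$ are bounded.*
2. *In the chart, the measure $\rho\,d\mathrm{Vol}$ has density $1+O(\|u\|)$.*
3. *With $ds$ denoting Euclidean arc length on the segment $[z,z']$,*

$$\|\Phi(z)-\Phi(z')\|=\big(1+O(\|z-z'\|^2+\|u\|^2+\|u'\|^2)\big)\int_{[z,z']}w\,ds.$$

*All bounds are uniform in $\gamma$.*

**Proof.** Let $F(t,v)=\exp_{\gamma(t)}\sum v_iE_i(t)$ be Fermi coordinates, where the $E_i$ form a parallel orthonormal frame normal to $\gamma$ in $M$. Since $\gamma$ is a geodesic, the metric in these coordinates is $I+O(\|v\|^2)$. Solve $t'(\tau)=\rho(\gamma(t(\tau)))^{-1/d}$ with $t(0)=0$, put $w=t'$, and define

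$$\Phi(\tau,u)=F\big(t(\tau)-\tfrac12w'(\tau)\|u\|^2,\ w(\tau)u\big).$$

The inner map has Jacobian matrix

$$wI+\begin{pmatrix}0&-w'u^T\\w'u&0\end{pmatrix}+O(\|u\|^2).$$

The middle term is skew-symmetric, so the metric in the chart is $w^2(I+O(\|u\|^2))$. The density is $\rho(\Phi(z))\,w^d(1+O(\|u\|^2))=1+O(\|u\|)$. For small $c_0$ the map is a chart, by the inverse function theorem and compactness.

The image of $[z,z']$ is a curve of bounded curvature in $\mathbb R^n$. Its length and its chord therefore agree up to a factor $1+O(\|z-z'\|^2)$, which gives 3. □

Length on $M$ has now become a weighted length in flat space. One could cut a path into pieces on which $w$ is nearly constant, but each piece would contribute the error in (3). The next lemma incurs that error only once.

**Weighted Length Lemma.** *Let $\pi$ be a polygon in the chart from $0$ to $(L,0)$, where $L\ge0$. Suppose its steps have length at most $R$, and its length $\Lambda$ is below a suitable constant. Suppose also that, for some $\mu\ge1$ and $\Delta\ge0$, every subarc of $\pi$, with ends $z,z'$, has length at least $\mu\|z-z'\|-\Delta$. Put*

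$$D=\int_0^Lw,\qquad E=\Lambda-\mu L+2\Delta.$$

*Then $\|u\|^2\le\Lambda E$ along $\pi$. The route on $M$ formed by the images of the vertices has a length $\Lambda_M$ satisfying*

$$cE-O(\Delta+R^2\Lambda)\le\Lambda_M-\mu D\le O(E+R^2\Lambda).$$

**Proof.** The hypothesis applied to $\pi$ itself gives $E\ge\Delta$. For $z=(\tau,u)$ on $\pi$, let $S=\|z\|+\|z-(L,0)\|$. The hypothesis applied on each side of $z$ gives $\mu S\le\Lambda+2\Delta$, so $S-L\le E$. Hence

$$4\|u\|^2\le S^2-L^2\le2\Lambda E.$$

Let $f(\tau)\ge0$ be smooth. For $h>0$, the set $\{\tau\in(0,L):f(\tau)>h\}$ is a union of $n(h)$ open intervals, and

$$\int_0^\infty n(h)\,dh\le f(0)+\int_0^L|f'|.$$

The polygon crosses the slab over each of these intervals. So the part of $\pi$ on which $f>h$ has length at least $\mu$ times their total length, minus $n(h)\Delta$. Integrating over $h$,

$$\int_\pi f\,ds\ge\mu\int_0^Lf-\Delta\Big(f(0)+\int_0^L|f'|\Big).$$

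Apply this to $f=w-w_{min}$ and to $f=w_{max}-w$, the extremes being taken over the chart. We find

$$w_{min}E-O(\Delta)\le\int_\pi w\,ds-\mu D\le w_{max}E+O(\Delta).$$

By the Chart Lemma and the bound on $\|u\|$, the length $\Lambda_M$ differs from $\int_\pi w\,ds$ by $O(R^2\Lambda+\Lambda^2E)$. For small $\Lambda$ the last term is at most $w_{min}E/2$. □

## 5 Extending Main Theorem A to submanifolds

We return to the curved setting. Let $r$ satisfy $\ell^5\epsilon\le r\le\ell^{-C_1}$, where $C_1=C_1(d)$ is large. We assume that one of two cases holds, and define $\kappa$ accordingly.

* **Case I:** $K\ge\ell^4$. Put $\kappa=1/K$.
* **Case II:** $K\le\epsilon^{-1/(2d+2)}$ and $r\le\epsilon^{d/(d+1)}$. Put $\kappa=0$.

The relative error at scale $r$ will be

$$e(r)=\epsilon^2+\sigma\big(\sqrt{\epsilon/r}+r\sqrt\sigma+\kappa\big).$$

Fix $p,q\in M$ with $D=d_M(p,q)\le r$. Use the chart along a minimising geodesic to identify $p$ with $0$ and $q$ with $(L,0)$. Then $D=\int_0^Lw$ and $L=O(r)$.

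We first locate the relevant routes. Let $\pi$ be the clean route from $p$ to $q$ given by Lemma 2, either for $X$ or for a flat process of density between $N/2$ and $2N$. By Proposition 1, its length exceeds $D$, or $L$ respectively, by an amount $\lesssim(\sigma+\epsilon^2)r$. For large $C_1$ it therefore lies in the chart, with chart length $\Lambda\lesssim r$.

Apply the Weighted Length Lemma with $\mu=1$ and $\Delta=0$, for which its hypothesis always holds. In either case we get $E\lesssim(\sigma+\epsilon^2)r$, and so $\|u\|\lesssim r\sqrt\sigma+\epsilon$ along $\pi$. Hence there is $C_2=C_2(d)\ge4$ such that the $R$-neighbourhood of $\pi$ lies in

$$\Omega=\{|\tau|\le\ell^{C_2}r,\ \|u\|\le U\},\qquad U=\ell^{C_2}(r\sqrt\sigma+\epsilon).$$

Put

$$s=\ell^{d+2}U+\ell^3\kappa.$$

Choose $C_1$ so large that $s$ and the diameter of $\Omega$ tend to zero.

By the Chart Lemma, the density of $X$ in $\Omega$ lies between $N(1-s)$ and $N(1+s)$. Let $X^+$ and $X^-$ be flat processes of densities $N(1+2s)$ and $N(1-2s)$. Couple the three processes so that, inside $\Omega$,

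$$X^+\supset X\supset X^-,$$

each being obtained from the previous one by deleting points independently. The deletion probabilities lie in $[s/2,3s]$. Outside $\Omega$ the processes are independent.

The graphs on $X^\pm$ use chart distances, and the graph on $X$ uses distances in $\mathbb R^n$. All three use the same $K$. In particular, Main Theorem A applies to $X^+$ and $X^-$ with the same constant $\mu_K$.

Deleting points at random and repairing a shortest path is a known way to compare percolation models; see [16]. Here deletion serves a second purpose. It frees places in the lists of nearest neighbours, and these absorb the change of metric.

**Thinning Lemma.** *Let (source, target) be $(X^+,X)$ or $(X,X^-)$. Let $\pi$ be the clean route from $p$ to $q$ of Lemma 2, chosen as a function of the source. W.o.p. the number $J$ of its steps that are not edges of the target graph satisfies $J\lesssim1+sr/\epsilon$. In particular $BJ\lesssim r\,e(r)$.*

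**Proof.** By Lemma 2, the number of vertices of $\pi$ is $\lesssim r/\epsilon$. Given the source, each is deleted independently with probability at most $3s$. So w.o.p. the number deleted is $\lesssim1+sr/\epsilon$. Each deleted vertex spoils at most two steps, and $\pi$ had at most two jumps to begin with.

It remains to consider an edge $xy$ of $\pi$ whose ends both survive. Say $y$ is among the $K$ nearest neighbours of $x$ in the source. By the Chart Lemma, within distance $R$ of $x$ the two distances from $x$ are proportional up to a factor $1+O(R+U^2)$. So there is $\theta=O(R+U^2)$ with the following property: a point closer to $x$ than $y$ in the target metric lies in $\Omega$, and is at most $1+\theta$ times as far from $x$ as $y$ in the source metric.

Let $h(x)$ be the source distance from $x$ to its $K$th neighbour. By the connection condition, $h(x)\le2\ell\epsilon$. Let $S(x)$ be the number of source points whose source distance from $x$ lies in $(h(x),(1+\theta)h(x)]$. Then $xy$ is a target edge provided that

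$$\text{at least }S(x)\text{ of the }K\text{ nearest source neighbours of }x\text{ are deleted.}\tag{4}$$

Given a source point $x$ and its $K$ nearest neighbours, $S(x)$ is Poisson with mean $O(\theta Nh(x)^d)$. When $h(x)\le2\ell\epsilon$, this mean is $O(\theta K\ell^d)$. Sums over source points $x$ are evaluated by the Mecke formula.

In Case I we use $\theta=O(U)$. W.o.p. every data point $x$ on $\pi$ has $S(x)\le O(UK\ell^d)+\ell^2$. Since $sK\ge\ell^3$, w.o.p. every such $x$ also loses at least

$$sK/4=(UK\ell^{d+2}+\ell^3)/4$$

of its $K$ neighbours. So (4) always holds.

In Case II we have $r^2\le\epsilon$, so $\theta\lesssim\epsilon$. Call a source point $x\in\Omega$ *fragile* if $h(x)\le2\ell\epsilon$ and $S(x)>0$. On $\pi$, condition (4) can fail only at fragile points. The expected number of fragile points is

$$\lesssim Nr^d\,\theta K=K^2(r/\epsilon)^d\theta\lesssim1.$$

Tile the chart by cubes of side $\epsilon$. Whether a cube contains a fragile point depends only on the source within distance $O(\ell\epsilon)$ of it. So the cubes fall into $O(\ell^d)$ classes within which these events are independent. The Chernoff bound in each class shows that w.o.p. the number of cubes containing fragile points is $\lesssim1$. By Lemma 2, the number of vertices of $\pi$ in each is $\lesssim1$. □

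**Theorem 5.** *W.o.p., for all $p,q\in M$,*

$$|T(p,q)-\mu_Kd_M(p,q)|\lesssim(d_M(p,q)+r)\,e(r).$$

**Proof.** First fix $p,q$ with $D=d_M(p,q)\le r$, as above. At distances $\lesssim r$, the error in (3) is $\lesssim\sigma\sqrt{\epsilon r}\le r\,e(r)$. Also $R^2\Lambda\lesssim r\,e(r)$.

For the upper bound, take $\pi$ from the source $X^+$. Each subarc of $\pi$ is a route for $X^+$ with at most four jumps. By (3), the hypothesis of the Weighted Length Lemma holds with $\mu=\mu_K$ and some $\Delta\lesssim r\,e(r)$. By Lemma 2 and (3), we also have $E\lesssim r\,e(r)$. The image of $\pi$ is a route for $X$ with $J$ jumps, so

$$T(p,q)-\mu_KD\le\Lambda_M-\mu_KD+BJ\lesssim r\,e(r).$$

For the lower bound, take $\pi$ from the source $X$, so that $\Lambda_M\le(1+\lambda)T(p,q)$. Each subarc of its polygon in the chart is a route for $X^-$ with at most $J+2$ jumps. By (3) and the Thinning Lemma, the hypothesis again holds with $\mu=\mu_K$ and some $\Delta\lesssim r\,e(r)$. Hence $\mu_KD-\Lambda_M\lesssim r\,e(r)$. Since $\lambda T(p,q)\lesssim\epsilon^2r$, we have shown that w.o.p.

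$$|T(p,q)-\mu_Kd_M(p,q)|\lesssim r\,e(r).\tag{5}$$

This event involves $X$ alone, so it does not matter that the coupling depended on $p,q$. Take a union bound over a $\sigma\epsilon$-net of the pairs with $d_M(p,q)\le r$. By Proposition 1, (5) then holds for all such pairs at once.

Now let $p,q$ be arbitrary. Cutting a minimising geodesic into $\lceil d_M(p,q)/r\rceil$ pieces and adding (5) gives the upper bound.

For the lower bound, follow an optimal route from $z_0=p$. Let $z_{i+1}$ be the first vertex after $z_i$ with $d_M(z_i,z_{i+1})\ge r/2$, or the final vertex if there is none. Then $d_M(z_i,z_{i+1})\le r/2+2R\le r$. The number of pieces is at most $1+4T(p,q)/r\lesssim(d_M(p,q)+r)/r$. Finally,

$$T(p,q)=\sum T(z_i,z_{i+1}),\qquad\sum d_M(z_i,z_{i+1})\ge d_M(p,q),$$

so adding (5) over the pieces completes the proof. □

**Main Theorem B.** *There are $K_0$ and $C$, depending only on $d$, with the following property. Let $M$ and $\rho$ be as in Section 1, let $A,\nu>0$, and let $N$ be sufficiently large. Sample a Poisson process with density function $N\rho$, and form $G$ by the $K$-rule, where $K_0\le K\le N^{1-\nu}$. Then the following hold with probability at least $1-N^{-A}$.*

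1. *The graph has exactly one component of diameter greater than $(\log N)^4\epsilon$. It comes within $(\log N)^3\epsilon$ of every point of $M$, and it is all of $G$ if $K\ge(\log N)^3$.*
2. *For all $x,y$ in this component, with $t=\max\{d_M(x,y),\epsilon\}$,*

$$\frac{|d_G(x,y)-\mu_Kd_M(x,y)|}{t}\le(\log N)^C\left(\epsilon^2+\sigma\sqrt{\epsilon/t}+\sigma\min\{\sqrt\sigma,\ \epsilon^{1/(2d+2)}\}\right).$$

**Proof.** Part 1 follows from the connection condition. A clean route from $p$ to a point at distance $3R$ passes through a main vertex within $\ell^3\epsilon$ of $p$, and a clean route between main vertices has no jumps.

By Lemma 2 and Proposition 1, Theorem 5 remains true with $d_G$ in place of $T$ for main vertices. It holds for all permitted $r$ at once, since $O(\ell)$ values approximate every permitted $r$ within a factor of 2. We take $r=\min\{\ell^5t,r_*\}$ for two choices of $r_*$. Then $d_M(x,y)+r\lesssim t$ and

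$$\sqrt{\epsilon/r}\le\sqrt{\epsilon/t}+\sqrt{\epsilon/r_*}.$$

First let $r_*=\epsilon^{d/(d+1)}$, and write $\eta=\epsilon^{1/(2d+2)}$. Then $\sqrt{\epsilon/r_*}=\eta$ and $r\sqrt\sigma\le\eta$. If $K\le1/\eta$, Case II applies. Otherwise Case I applies, with $\kappa\le\eta$. This proves the bound with $\eta$ in place of the minimum.

If $\sqrt\sigma<\eta$, then $K\ge\ell^4$, and we use Case I with $r_*=\ell^{-C_1}$. Now $\sqrt{\epsilon/r_*}\lesssim\sqrt{\epsilon/t}$, because $t$ is bounded. Also $r\sqrt\sigma+1/K\le2\sqrt\sigma$. This proves the bound with $\sqrt\sigma$. □

**Main Theorem C.** *In the situation of Main Theorem B, let $K=\lceil N^{(3d-3)/(7d-3)}\rceil$. With probability at least $1-N^{-A}$, the graph is connected and*

$$\left|\frac{d_G(x,y)}{\mu_K}-d_M(x,y)\right|\le(\log N)^CN^{-8/(7d-3)}$$

*for all data points $x,y$.*

**Proof.** Up to constant factors, $\epsilon=N^{-4/(7d-3)}$ and $\sigma=\epsilon^{3/2}$. Since $t$ is bounded and $\mu_K\ge1$, Main Theorem B gives an error $\lesssim\epsilon^2+\sigma\sqrt\epsilon+\sigma^{3/2}=O(\epsilon^2)$. □

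## 6 Concluding Remarks

Multiplying all input distances by a constant multiplies the output of classical multidimensional scaling by the same constant. So Isomap does not need to know $\mu_K$. If absolute distances are wanted, Main Theorem A allows $\mu_K$ to be estimated by simulation in $\mathbb R^d$, with no knowledge of $M$ or $\rho$.

Main Theorems B and C also hold for exactly $N$ independent points with density $\rho$. Conditioning the Poisson process to have $N$ points multiplies the failure probability by only $O(\sqrt N)$.

For fixed $K\ge K_0$, Main Theorem B gives $d_G\to\mu_Kd_M$ uniformly on the large component, with error at most $(\log N)^CN^{-1/(2d^2+2d)}$. Together with the bounds on $\mu_K$, the theorem also shows that, in our range of $K$, the unscaled distance converges to $d_M$ there if and only if $K\to\infty$.

Boundary effects are neglected in the probabilistic theorems of [1], and we have excluded them by taking $M$ closed. Our estimates do extend to pairs that have nothing to gain from a boundary. Let $M_0\subset M$ be a domain with Lipschitz boundary, and let $G_0$ be the $K$-rule graph on $X\cap M_0$. Fix $c>0$, and suppose that main vertices $x,y$ satisfy

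$$d_M(x,z)+d_M(z,y)\ge\mu_Kd_M(x,y)+c\qquad\text{for all }z\in M\setminus M_0.$$

W.o.p. both graphs have edges of length at most $\ell\epsilon$, and so they agree farther than $2\ell\epsilon$ from $M\setminus M_0$. By Main Theorem B, a path from $x$ to $y$ in either graph that comes closer is longer than $d_G(x,y)$. Hence $d_{G_0}(x,y)=d_G(x,y)$.

The relative error in Main Theorem B has to depend on $t$, since adjacent points have $d_G/d_M\le1$. We do not claim that the exponent $8/(7d-3)$ is optimal. It comes from the square root in Lemma 3, which we expect to overestimate the true fluctuations. We have also made no attempt to find the smallest possible $K_0$.

## Appendix: Proof of the Connection Lemma for small K

We prove part 3 when $K_0\le K<\ell^3$, assuming part 1. The method is the usual block renormalisation of percolation theory; compare [10].

Take an $\epsilon$-net of $M$, or of twice the window, and fix a net point $p_0$. Use normal coordinates at $p_0$, with unit of length $\epsilon\rho(p_0)^{-1/d}$ in the curved setting and $\epsilon$ in the flat setting. Within $O(\ell^5)$ units of $p_0$, the data have density $K(1+o(1))$. Euclidean distances there, measured in these units, differ from coordinate distances by $o(1)$.

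Tile the coordinate space by *cells* of side $a$, grouped into closed cubical *blocks* of side $H$. Both constants depend only on $d$. Choose $a$ so small that a ball of radius $4a\sqrt d$ meets at most $a^{-d}/3$ cells. Then choose $H\ge4a\sqrt d$ so large that a ball of radius $H/8$ contains more than $3a^{-d}$ cells. Let $Q$ be a cube of blocks, of side about $\ell^5$, centred at $p_0$.

A block is *good* if every cell in the $5^d$ blocks centred on it contains between $a^dK/3$ and $3a^dK$ data points. Its *core* is the set of data points in the $3^d$ blocks centred on it.

**Lemma 6.** *The core of a good block spans a connected subgraph of $G$. If the coordinate segment of an edge meets the block, then both ends of the edge lie in the core.*

**Proof.** Every cell of these $3^d$ blocks is occupied. A ball of radius $4a\sqrt d$ about a core point contains at most $K$ data points. So core points in the same cell or in face-adjacent cells are joined by an edge.

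Suppose $y$ is among the $K$ nearest neighbours of $x$, and the segment $xy$ meets the block at $z$ and is longer than $H$. Choose $z'$ on the segment within $H/2$ of $z$ and at least $H/2$ from $y$. The ball of radius $H/8$ about $z'$ contains more than $K$ data points, all closer to $x$ than $y$ is. This is a contradiction, so the segment has length at most $H$. □

Say that two blocks *touch* if they share a point. A *bad cluster* is a maximal set of bad blocks of $Q$ that is connected under touching.

A block is bad with probability $O(e^{-cK})$. Any $k$ blocks include at least $k/5^d$ whose states are independent. The number of touching-connected sets of $k$ blocks containing a given block is at most $C^k$. All these constants depend only on $d$. So for large $K_0(d)$, w.o.p. every bad cluster has fewer than $\ell^2$ blocks. Assume this from now on.

**Crossing Lemma.** *Let $A_1,A_2$ be face-connected sets of blocks of $Q$, each extending over at least $2\ell^2$ blocks in some coordinate direction. Then some face-connected path of good blocks of $Q$ begins in $A_1$ and ends in $A_2$.*

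**Proof.** We use Timár's cycle-space argument [17]. To the face-adjacency graph of $Q$, add two vertices $v_1,v_2$, with $v_i$ joined to every block of $A_i$. Because each $A_i$ is connected, the cycle space modulo 2 is generated by the lattice squares and by the triangles through $v_1$ or $v_2$. The blocks on any one generator all touch each other.

Each single bad cluster is avoided by some path from $v_1$ to $v_2$. Indeed, since $d\ge2$, the complement in $Q$ of its bounding box is face-connected, and this complement meets both $A_1$ and $A_2$.

Now let $S_1,S_2$ be disjoint unions of bad clusters, avoided by paths $P_1,P_2$ from $v_1$ to $v_2$ respectively. No generator meets both $S_1$ and $S_2$. So we can write $P_1+P_2=Z_1+Z_2$, where $Z_i$ is a sum of generators avoiding $S_i$. The edge set

$$P_1+Z_1=P_2+Z_2$$

avoids both $S_1$ and $S_2$. Its only vertices of odd degree are $v_1$ and $v_2$, so it contains a path between them. By induction, some path avoids all the bad clusters. □

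We draw two conclusions, which hold w.o.p. at all net points simultaneously.

First, take $A_1$ to be a row of $\lceil2\ell^2\rceil$ blocks at $p_0$, and $A_2$ a similar row at the boundary of $Q$. By Lemma 6, the cores along the good path lie in one component, and this component is large. So there is a main vertex within $O(\ell^2\epsilon)$ of $p_0$. Every point covered by the net is therefore within $\ell^3\epsilon$ of a main vertex.

Second, let $x_1,x_2$ be main vertices within $2R$ of $p_0$. From $x_i$, follow a path of $G$ until it first gets farther than $R/2$ from $x_i$. By part 1 of the Connection Lemma, this path stays in $Q$. Let $A_i$ be the set of blocks met by its coordinate polygon. This set is face-connected, because the blocks are closed, and it extends over at least $c\ell^4$ blocks.

The Crossing Lemma and Lemma 6 now join $x_1$ to $x_2$ through data points in $Q$ and the adjoining blocks. W.o.p. there are only $O(K\ell^{5d})$ such points, and each edge has length at most $\ell\epsilon$. Since $K<\ell^3$, we get $d_G(x_1,x_2)\lesssim\epsilon$.

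Finally, given $p$ and $q$, mark at most $d_Y(p,q)/\epsilon+2$ points along a minimising geodesic, including its ends, with spacing at most $\epsilon$. Choose a main vertex within $\ell^3\epsilon$ of each mark, taking $p$ or $q$ itself whenever it is main. Join consecutive choices by the paths just found, and add a first and a last step if necessary. The result is a clean route of length $\lesssim d_Y(p,q)+\epsilon$.

Since $K<\ell^3$, we have $\sigma\ge\ell^{-6}$. So this length is at most $\beta(d_Y(p,q)+\epsilon)$ once $C_0(d)$ is large enough. □
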